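\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage{algorithm,algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\even}{\ensuremath{\mathsf{Even}}\xspace}
\newcommand{\odd}{\ensuremath{\mathsf{Odd}}\xspace}
\newcommand{\VE}{V_{\mathsf{Even}}}
\newcommand{\VO}{V_{\mathsf{Odd}}}
\newcommand{\WE}{W_{\mathsf{Even}}}
\newcommand{\WO}{W_{\mathsf{Odd}}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\tin}[1]{#1^{\mathsf{in}}}
\newcommand{\tout}[1]{#1^{\mathsf{out}}}
\newcommand{\nxt}{\mathsf{next}}
\newcommand{\low}{\mathsf{low}}
\newcommand{\cnt}{\mathit{count}}

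\title{Lazy Fixpoint Iteration Solves Parity Games\\
with Few Priorities in Nearly Quadratic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bruse, Falk and Lange showed that fixpoint iteration solves a parity game with $n$ nodes, $e$ edges
and $d$ priorities in time $\Oh(e\cdot n^d)$. For fixed $d$, universal trees have since reduced this
to $\Oh(e\cdot n)$ up to polylogarithmic factors, which is still cubic on dense games. We replace the
factor $e$ by $n\log(2e/n)$. For every fixed $d\ge3$, the resulting deterministic algorithm computes
the winning regions in time $\Oh(n^2\log^{\lceil d/2\rceil-1}n)$, and positional winning strategies
for both players in time $\Oh(n^2\log^{\lfloor d/2\rfloor}n)$. For $d=o(\log n)$ it takes time
$n^{2+o(1)}$, which is almost linear in the size of a dense game. To our knowledge, a nearly quadratic
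bound for arbitrary graphs was known for two priorities only; for three, the best bound in terms of
$n$ was $\Oh(n^{2.5})$. The algorithm rarely inspects an edge whose ends carry distant timestamps, and
it makes a timestamp jump ahead when too many neighbouring ones come close to it. For unrestricted $d$
our bound is quasi-polynomial and does not supersede the recent polynomial ones.
\end{abstract}

\section{Introduction}

Parity games are played by two players who move along the edges of a graph forever. Model checking for
the modal $\mu$-calculus reduces to solving them \cite{EJ91,Sti95}, and so does the synthesis of
controllers for $\omega$-regular specifications. In both cases the number $d$ of priorities is bounded
in terms of the specification alone, whereas the numbers $n$ of nodes and $e$ of edges grow with the
system. This makes large games with few priorities particularly important. One wants to know who wins
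them and also how, since counterexamples and controllers are read off winning strategies.

A direct way to solve a game is to evaluate Walukiewicz's formula \cite{Wal96} for the winning region
by fixpoint iteration. Bruse, Falk and Lange \cite{BFL14} showed that this takes time
$\Oh(e\cdot n^d)$: the iteration passes through $\Oh(n^d)$ counter values, which they call
\emph{timestamps}, and it evaluates the modal operators in time $\Oh(e)$ for each of them. They noted
that known optimisations halve the exponent, and they recovered positional strategies from an
exponentially large record of the run. Van Dijk and Rubbens \cite{DR19} later showed how to do without
this record.

Most progress on the running time concerns the factor $n^d$. Small progress measures \cite{Jur00} and
big steps \cite{Sch17} have exponents of about $d/2$ and $d/3$. Calude et al.\ \cite{CJKLS17} found a
quasi-polynomial algorithm, and faster ones followed \cite{JL17,FJSSW17}. That of Jurdzi\'nski and
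Lazi\'c \cite{JL17} takes time $\Oh(e\cdot n)$ up to polylogarithmic factors for fixed $d$, time
$e\cdot n^{1+o(1)}$ for $d=o(\log n)$, and time $\Oh(e\cdot n^{2.38})$ for $d\le\log n$. The universal
trees behind these results \cite{CDFJLP19} also speed up the evaluation of general nested fixpoints
\cite{ANP21,HS21}. Recently, OpenAI \cite{Ope26} showed that parity games can be solved in polynomial
time; see \cite{Fea26} for an exposition. The exponents are large, though. Comin \cite{Com26} derives
the bound $\Oh(e+n^{40}(d+1))$ from an algorithm of Hajiaghayi and Mittal. For few priorities,
universal trees therefore remain the method to beat.

Less is known about the factor $e$. Chatterjee and Henzinger \cite{CH14} solve games with two
priorities in time $\Oh(n^2)$. Together with Loitzenbauer they obtained $\Oh(n^{2.5})$ for three
priorities \cite{CHL17}, but beyond that their exponent grows with $d$. We know of no subcubic bound
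for dense games with four or more priorities.

In this paper we show that the modal operators can be evaluated in amortised time $\Oh(n\log(2e/n))$
per timestamp instead of $\Oh(e)$. For $d\ge3$ we obtain the running time
\[
  \Oh\Bigl(n^2\cdot\binom{\lceil\log n\rceil+h}{h-1}\cdot\log\frac{2e}{n}\Bigr),
\]
with $h=\lceil d/2\rceil-1$ for the winning regions and $h=\lfloor d/2\rfloor$ for positional winning
strategies of both players (Theorem~\ref{thm:main}). Here, operations on integers of $\Oh(d+\log n)$
bits have unit cost. Thus the winning regions for three or four priorities are found in time
$\Oh(n^2\log n)$, and nearly quadratic time suffices for every fixed number of priorities. For
$d=\Oh(\log n)$ the average degree in the bounds from universal trees is, in effect, replaced by its
logarithm. We claim no improvement for two priorities, for graphs of bounded average degree, or for
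games in which $d/\log n$ is very large.

Several ingredients are borrowed. Our annotations are the signatures or progress measures of
\cite{EJ91,Jur00}, with values in the trees of \cite{JL17}. From \cite{CH14} we take the search for
winning sets of doubling size, and the observation that many edges of the right kind at one node make
such a set large. The mechanism of cached labels, counters and jumps is adapted from the algorithm of
Bender, Fineman, Gilbert and Tarjan \cite{BFGT16} for maintaining a topological order of a dense
graph. There, jumps are safe because a label is a lower bound on the number of ancestors in an acyclic
graph. A game has choices and cycles, and many of its nodes may have to share one timestamp. The main
new step is Theorem~\ref{thm:spread}, which provides a progress measure that such jumps never
overtake.

Section~\ref{sec:prel} fixes notation for games and timestamps. Section~\ref{sec:lazy} presents the
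lazy iteration, which finds winning sets up to a given size. Section~\ref{sec:solve} uses it to compute
winning regions and strategies, and Section~\ref{sec:practical} discusses applications and limits.

\section{Preliminaries}
\label{sec:prel}

\subsection{Parity Games}

A \emph{parity game} $\G=(V,\VE,\VO,E,\Omega)$ consists of a finite directed graph $(V,E)$ without dead
ends or parallel edges, a partition of $V$ between the players \even and \odd, and \emph{priorities}
$\Omega\colon V\to\mathbb{N}$. We write $n=|V|$ and $e=|E|$, so $e\ge n$. The number $d$ of distinct
priorities is the \emph{index} of $\G$. In a play, the owner of the current node picks a successor, and
\even wins if the largest priority that is seen infinitely often is even. The \emph{winning regions}
$\WE$ and $\WO$ contain the nodes from which the respective player can enforce a win. A
\emph{positional strategy} selects one successor for each node of its player.

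\begin{proposition}[\cite{EJ91,Zie98}]
\label{prop:det}
The winning regions partition $V$, and each player has one positional strategy that wins from every
node of their region.
\end{proposition}

Let $D\subseteq V$ and let $\sigma$ be a positional strategy of \even on $D$. The \emph{strategy graph}
consists of the edges selected by $\sigma$ and all edges that start in $D\cap\VO$. We call $D$ a
\emph{dominion} with strategy $\sigma$ if all these edges end in $D$ and the largest priority on every
cycle among them is even. Dominions always belong to \even in this paper, and they may be empty. Every
dominion is contained in $\WE$, and $\WE$ is itself a dominion.

A dominion is \emph{closed} if it contains every node of \even that has a successor in it. The
\emph{closure} of a dominion is obtained by adding such nodes for as long as possible. It is a closed
dominion, since each new node can move to an older one. The \emph{attractor} is obtained by also adding
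nodes of \odd once all their successors are in the set. The \emph{attractor strategy} moves from each
added node of \even to an older node.

\begin{proposition}[\cite{Zie98}]
\label{prop:attr}
Let $A$ be the attractor of a dominion with strategy $\sigma$. Deleting $A$ leaves a possibly empty
game $\G\setminus A$, and $\WE(\G)=A\cup\WE(\G\setminus A)$. The union of $\sigma$, the attractor
strategy and a positional strategy that wins from all of $\WE(\G\setminus A)$ in $\G\setminus A$ wins
from all of $\WE(\G)$ in $\G$.
\end{proposition}

Logarithms are binary. Games are given by adjacency lists. Time and space refer to a random access
machine with words of $\Oh(d+\log n)$ bits, which is the usual model when $d=\Oh(\log n)$.

\subsection{Timestamps and Universal Trees}

Timestamps will be the leaves of an ordered tree, which we describe as follows. A \emph{scale} of
\emph{height} $h$ is a finite linear order of \emph{points} with a partition into intervals, the
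\emph{$i$-blocks}, for each $i=0,\dots,h$. The $0$-blocks are the singletons, every $(i+1)$-block is a
union of $i$-blocks, and all points lie in the same $h$-block. An \emph{embedding} between scales of
height $h$ is a strictly increasing map such that, for all $i$, two points share an $i$-block iff
their images do.

\begin{proposition}[\cite{JL17,CDFJLP19}]
\label{prop:univ}
For $j\ge0$ and $h\ge1$ there is a scale $U_{j,h}$ of height $h$ with at most
$2^{j+1}\binom{j+h-1}{h-1}$ points into which every scale of height $h$ with fewer than $2^{j+1}$
points embeds. It can be built in time $\Oh(h\cdot|U_{j,h}|)$.
\end{proposition}

\begin{proof}
We recall the construction. Let $U_{-1,h}$ be empty and let $U_{j,0}$ be a single point for $j\ge0$.
The $(h-1)$-blocks of $U_{j,h}$ are those of a copy of $U_{j-1,h}$, then one block of shape
$U_{j,h-1}$, then those of another copy of $U_{j-1,h}$. To embed a non-empty scale, map the
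$(h-1)$-block of a median point into the middle block. Fewer than $2^j$ points remain on either side,
so induction applies. We have $|U_{0,h}|=1$, $|U_{j,1}|=2^{j+1}-1$ and
$|U_{j,h}|=2|U_{j-1,h}|+|U_{j,h-1}|$, and the size bound follows by Pascal's rule. Each point is the
middle point of at most $h+1$ calls of the recursion, which gives the time bound.
\end{proof}

Each priority $p\le 2h$ defines a relation on a scale of height $h$. For $p=2i$, let $x\sqsubseteq_p y$
if the $i$-block of $x$ equals or precedes that of $y$. For $p=2i+1$, let $x\sqsubseteq_p y$ if it
strictly precedes it. We usually identify the points with $0,\dots,N-1$ and use $N$ as an additional
value meaning ``never''. Let $\nxt_p(x)$ be the least point $y$ with $x\sqsubseteq_p y$, and let it be
$N$ if there is no such point or if $x=N$. The function $\nxt_p$ is monotone, and for $x,y<N$ we have
$\nxt_p(x)\le y$ iff $x\sqsubseteq_p y$.

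For an integer $c>0$, let $\low(c)$ be the largest power of two that divides $c$.

\section{The Lazy Iteration Algorithm}
\label{sec:lazy}

Throughout this section the priorities of $\G$ lie in $\{0,\dots,2h\}$ with $h\ge1$, and $k$ is a power
of two. The aim is to find a dominion that contains all closed dominions of at most $k$ nodes.

\subsection{Defining Dominions by Timestamps}

Take $U_{\log k+1,h}$ and triple the length of each $1$-block. Then extend the last $1$-block until the
number $N$ of points is a power of two. We call the resulting scale $T_k$. By
Proposition~\ref{prop:univ},
\begin{equation}
\label{eq:N}
  6k\;\le\;N\;\le\;24k\binom{\log k+h}{h-1}.
\end{equation}
Since $N$ is a power of two, $0<c<N$ implies $c+\low(c)\le N$.

Every node $v$ has two \emph{tokens}, $\tin v$ and $\tout v$, and each token receives a timestamp. In
terms of nested fixpoint iteration, one may think of the first as the moment at which the modal
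operators produce $v$, and of the second as the moment from which $v$ is available in the fixpoint
variable of its priority.

\begin{definition}
A \emph{timing} is a map $\tau$ from the tokens to $\{0,\dots,N\}$ such that
\begin{itemize}
\item[(T1)] $\tau(\tout v)\ge\nxt_{\Omega(v)}(\tau(\tin v))$ for every $v\in V$,
\item[(T2)] every $v\in\VO$ satisfies $\tau(\tin v)\ge\tau(\tout t)$ for all its successors $t$,
\item[(T3)] every $v\in\VE$ satisfies $\tau(\tin v)\ge\tau(\tout t)$ for some successor $t$.
\end{itemize}
\end{definition}

Timings are progress measures in which the priority step and the modal step are kept apart. They are
sound for the usual reason.

\begin{proposition}[cf.\ \cite{Jur00}]
\label{prop:sound}
If $\tau$ is a timing then $\{v\mid\tau(\tin v)<N\}$ is a dominion, with any strategy that selects
successors as in \textup{(T3)}.
\end{proposition}

\begin{proof}
An edge $(v,t)$ of the strategy graph satisfies
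$\nxt_{\Omega(t)}(\tau(\tin t))\le\tau(\tout t)\le\tau(\tin v)<N$. Hence $\tau(\tin t)<N$ and
$\tau(\tin t)\sqsubseteq_{\Omega(t)}\tau(\tin v)$. Along a cycle with largest priority $2i+1$, the
$i$-block of $\tau(\tin v)$ would never move forward and would move back at least once. This is
impossible.
\end{proof}

Plain fixpoint iteration computes the least timing. It starts at $0$ and raises the left-hand side of
a violated condition until none is left. This can be slow even on trivial games.

\begin{example}
Let $h=1$ and $k=n$. Let all nodes belong to \even and have priority $1$, and let $E=V\times V$. During
plain iteration, $\tau(\tout v)$ never exceeds $1+\min_t\tau(\tout t)$. Whatever the order of the
updates, each of these $n$ values therefore climbs to $N=\Theta(n)$ in single steps. Recomputing a
minimum over $n$ successors for every step takes time $\Theta(n^3)$.
\end{example}

The iteration is slow here because many adjacent tokens stay close together. We now show that a small
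closed dominion has a timing without such crowds. A crowd then proves that a token is not yet where
that timing puts it.

Each edge $(v,t)$ joins the tokens $\tin v$ and $\tout t$. If $v\in\VO$, we call $\tin v$ the
\emph{leader} of the edge and $\tout t$ its \emph{follower}. If $v\in\VE$, the roles are reversed:
$\tout t$ is the leader and $\tin v$ the follower. Different edges with the same leader have followers
that belong to different nodes.

\begin{theorem}
\label{thm:spread}
For every closed dominion $D$ of at most $k$ nodes there is a timing $\tau^*$ with the following
properties.
\begin{itemize}
\item[\textup{(a)}] $\tau^*(z)<N$ iff $z$ is a token of a node in $D$.
\item[\textup{(b)}] $\tau^*(f)\le\tau^*(\ell)$ for every edge with follower $f$ and leader $\ell$.
\item[\textup{(c)}] Let $0<c<N$ and $q=\low(c)$. If a token $z$ satisfies $c\le\tau^*(z)<c+q$, then
fewer than $3q$ tokens $z'$ satisfy $c-q\le\tau^*(z')\le\tau^*(z)$.
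\end{itemize}
\end{theorem}

\begin{proof}
We first annotate the tokens of $D$ with tuples and then place these tuples in $T_k$.

Let $H$ be a strategy graph that witnesses $D$. For $v\in D$ and odd $p<2h$, let $s_p(v)$ be the
largest number of occurrences of priority $p$ on a path in $H$ that starts at $v$ and contains no
priority above $p$. If $\Omega(v)>p$, let it be $0$. A node of priority $p$ cannot repeat on such a
path, so $s_p(v)\le k$. Put $s(v)=(s_{2h-1}(v),\dots,s_3(v),s_1(v))$. We regard $\{0,\dots,k\}^h$ as a
scale under the lexicographic order, in which two tuples share an $i$-block iff their first $h-i$
entries agree. An edge $(v,t)$ of $H$ satisfies $s_p(t)\le s_p(v)$ for all odd $p\ge\Omega(v)$, with
strict inequality if $p=\Omega(v)$. Thus $s(t)\sqsubseteq_{\Omega(v)}s(v)$. For $v\in D$ define
\[
\theta(\tout v)=s(v),\qquad
\theta(\tin v)=\begin{cases}
\max\{s(t)\mid (v,t)\in E\} & \text{if } v\in\VO,\\
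\min\{s(t)\mid (v,t)\in E,\ t\in D\} & \text{if } v\in\VE.
\end{cases}
\]
In both cases $\theta(\tin v)\le s(t)$ for some edge $(v,t)$ of $H$. Therefore
\begin{equation}
\label{eq:theta}
  \theta(\tin v)\sqsubseteq_{\Omega(v)}\theta(\tout v).
\end{equation}

Sort the at most $2k$ tokens of $D$ by $\theta$, breaking ties arbitrarily. They form a scale whose
$i$-blocks for $i\ge1$ are inherited from the tuples. This scale embeds into $U_{\log k+1,h}$. Hence a
$1$-block with $r$ tokens is assigned its own $1$-block of $T_k$, with at least $3r$ points. Inside the
latter we reserve disjoint intervals for the tuples of these $r$ tokens, in increasing order. A tuple
that is carried by $w$ tokens receives $3w$ points. The least power of two $w'\ge w$ is smaller than
$2w$, so one of the first $2w$ points of the interval is a multiple of $w'$. Let $\tau^*$ map all $w$
tokens to such a point $x$. Note that $x,\dots,x+w-1$ still lie in the reserved interval. Tokens of
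nodes outside $D$ are mapped to $N$.

This gives (a). The passage from tuples to points preserves the order and the blocks of every level,
and with them every relation $\sqsubseteq_p$. For nodes in $D$, (T1) now follows from \eqref{eq:theta},
and (T2) and (T3) follow from the definition of $\theta$. For other nodes the left-hand sides of these
conditions equal $N$. So $\tau^*$ is a timing.

For edges that start in $\VO$, (b) is just (T2). Consider an edge $(v,t)$ with $v\in\VE$. If
$t\notin D$ then its leader has the value $N$. If $t\in D$ then $v\in D$ because $D$ is closed, and
$\theta(\tin v)\le s(t)=\theta(\tout t)$. This proves (b).

For (c), let $y=\tau^*(z)$. Then $0<y<c+q\le N$. For $x<N$, let $w(x)$ be the number of tokens mapped
to $x$. The non-empty intervals $[x,x+w(x))$ are pairwise disjoint, and one of them starts at $y$.
Those with $c-q\le x<y$ are therefore contained in $[c-q,y)$, and they account for fewer than $2q$
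tokens. The point $y$ is a multiple of a power of two that is at least $w(y)$, so $w(y)\le\low(y)$.
Finally, $\low(y)\le q$, because $y$ either equals $c$ or lies strictly between two consecutive
multiples of $q$.
\end{proof}

\subsection{Finding Dominions by Lazy Iteration}

\begin{algorithm}[t]
\begin{algorithmic}[1]
\Procedure{LazyIter}{$\G,k$}
  \State set all timestamps and counters to $0$; make all retained edges tight with checkpoint $0$
  \State \textbf{for} every heavy token $z$ \textbf{do} \textsc{Raise}$(z,N)$ \label{l:heavy}
  \Loop
    \If{some edge $a$ is pending}
      \State \textsc{Inspect}$(a)$
    \ElsIf{some $v\in V$ has $\tau(\tout v)<\nxt_{\Omega(v)}(\tau(\tin v))$} \label{l:testprio}
      \State \textsc{Raise}$(\tout v,\nxt_{\Omega(v)}(\tau(\tin v)))$ \label{l:prio}
    \ElsIf{some $v\in\VE$ has $\tau(\tin v)<N$ and no tight outgoing edge} \label{l:testeven}
      \State \textsc{Raise}$(\tin v,\tau(\tin v)+1)$ \label{l:even}
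    \Else
      \State \textbf{return} $\{v\mid\tau(\tin v)<N\}$ and a tight outgoing edge for each node of \even in it
    \EndIf
  \EndLoop
\EndProcedure
\Statex
\Procedure{Inspect}{edge $a$ with follower $f$ and leader $\ell$}
  \State \textsc{Raise}$(\ell,\tau(f))$ \label{l:push}
  \If{$\tau(f)=\tau(\ell)$}
    \State $c\gets\tau(\ell)$; make $a$ tight with checkpoint $c$
  \Else
    \State $c\gets\mathsf{cut}(\tau(f),\tau(\ell))$; put $a$ to sleep with checkpoint $c$
  \EndIf
  \State $\cnt[\ell,c]\gets\cnt[\ell,c]+1$ \label{l:count}
  \State \textbf{if} $\cnt[\ell,c]=6\cdot\low(c)$ \textbf{then} \textsc{Raise}$(\ell,c+\low(c))$ \label{l:jump}
\EndProcedure
\Statex
\Procedure{Raise}{$z,x$}
  \While{$\tau(z)<x$}
    \State $\tau(z)\gets\tau(z)+1$
    \State make all tight edges with leader or follower $z$ pending
    \State make all sleeping edges with follower $z$ and checkpoint $\tau(z)$ pending \label{l:wake}
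  \EndWhile
\EndProcedure
\end{algorithmic}
\caption{Finding dominions by lazy fixpoint iteration.}
\label{alg:lazy}
\end{algorithm}

Algorithm~\ref{alg:lazy} maintains a map $\tau$ whose values only increase. We will show that it stays
below every timing provided by Theorem~\ref{thm:spread}, although it may pass the least timing.

A token is \emph{heavy} if it leads more than $k$ edges. Heavy tokens are sent to $N$ at the start, and
the edges that they lead are never looked at. All other edges are \emph{retained}. A retained edge with
follower $f$ and leader $\ell$ has a \emph{checkpoint} $c$ and is in one of three states.
\begin{itemize}
\item If it is \emph{tight} then $\tau(f)=c=\tau(\ell)$.
\item If it is \emph{sleeping} then $c-\low(c)\le\tau(f)<c\le\tau(\ell)$.
\item If it is \emph{pending} then it waits to be inspected.
\end{itemize}
A sleeping edge costs nothing until its follower reaches the checkpoint, no matter how its leader
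moves.

Checkpoints are chosen as follows. For $0\le x<y$, let $q$ be the value of the highest binary digit in
which $x$ and $y$ differ, and let $\mathsf{cut}(x,y)=q\lfloor y/q\rfloor$. This number $c$ satisfies
$\low(c)=q$ and $c-q\le x<c\le y<c+q$. Hence \textsc{Inspect} establishes the condition of the state
that it assigns, and \textsc{Raise} makes an edge pending as soon as this condition fails.

The counter $\cnt[\ell,c]$ records how often an edge with leader $\ell$ has been given the checkpoint
$c$. When this has happened too often, the leader \emph{jumps} in line~\ref{l:jump}. The next lemma
shows that a large count means many different followers.

\begin{lemma}
\label{lem:check}
Every inspection assigns a checkpoint $c$ with $0<c\le N$, and in line~\ref{l:count} we have
\begin{equation}
\label{eq:window}
  c-\low(c)\;\le\;\tau(f)\;\le\;c\;\le\;\tau(\ell)\;<\;c+\low(c).
\end{equation}
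At most two inspections of the same edge assign the same checkpoint. Jumps occur only for $c<N$, and no
timestamp exceeds $N$.
\end{lemma}

\begin{proof}
Consider an inspection of an edge whose previous checkpoint is $c_0$. The edge became pending at a
moment when $\tau(f)\ge c_0$. Hence $c_0\le\tau(f)\le\tau(\ell)$ after line~\ref{l:push}. If the edge
is now put to sleep then $c>\tau(f)\ge c_0$. If it becomes tight then $c=\tau(\ell)\ge c_0$, and this
inequality is strict if the edge was tight before, because one of its tokens has moved since. So the
checkpoints of an edge never decrease. They stay equal only when a formerly sleeping edge becomes
tight, and the next inspection then increases the checkpoint. This proves the claim about two
inspections. All edges start tight with checkpoint $0$, so $c>0$. Property \eqref{eq:window} is trivial
for a tight edge and follows from the definition of $\mathsf{cut}$ for a sleeping one.

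As long as all timestamps are at most $N$, we have $c\le N$. A token leads at most $k$ retained edges,
so $\cnt[\ell,N]\le2k<6N$. Thus a jump has $c<N$, and its target $c+\low(c)$ is at most $N$. The
targets of all other calls of \textsc{Raise} are at most $N$ as well.
\end{proof}

\begin{theorem}
\label{thm:correct}
Algorithm~\ref{alg:lazy} terminates and returns a dominion together with its strategy. This dominion
contains every closed dominion of at most $k$ nodes.
\end{theorem}

\begin{proof}
Every round of the main loop inspects an edge or increases a timestamp. By Lemma~\ref{lem:check}, both
can happen only finitely often.

At the end, $\tau$ is a timing. Condition (T1) holds because the test in line~\ref{l:testprio} fails.
For $v\in\VO$, either $\tin v$ is heavy and has the value $N$, or every edge out of $v$ is tight or
sleeping. This gives (T2). For $v\in\VE$, either $\tau(\tin v)=N$ or $v$ has a tight outgoing edge.
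This gives (T3). By Proposition~\ref{prop:sound}, the output is a dominion with its strategy.

Now let $D$ be a closed dominion of at most $k$ nodes, and take $\tau^*$ from
Theorem~\ref{thm:spread}. We show by induction that $\tau\le\tau^*$ holds throughout the run. By (a),
this implies that the output contains $D$. It suffices to check that every call
\textsc{Raise}$(z,x)$ has $x\le\tau^*(z)$.

\emph{Line~\ref{l:heavy}.} The edges led by a heavy token $z$ have followers in more than $k$ nodes. If
$\tau^*(z)<N$, then all these nodes lie in $D$ by (b) and (a). This is impossible.

\emph{Line~\ref{l:prio}.} Monotonicity and (T1) give
$\nxt_{\Omega(v)}(\tau(\tin v))\le\nxt_{\Omega(v)}(\tau^*(\tin v))\le\tau^*(\tout v)$.

\emph{Line~\ref{l:even}.} No edge is pending, so every edge $(v,t)$ is sleeping or has a heavy leader.
In both cases $\tau(\tin v)<\tau(\tout t)\le\tau^*(\tout t)$. Condition (T3) for $\tau^*$ gives
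$\tau(\tin v)<\tau^*(\tin v)$.

\emph{Line~\ref{l:push}.} We have $\tau(f)\le\tau^*(f)\le\tau^*(\ell)$ by (b).

\emph{Line~\ref{l:jump}.} Let $q=\low(c)$. By Lemma~\ref{lem:check} we have $0<c<N$, and the $6q$
inspections that were counted concern at least $3q$ different edges with leader $\ell$. Their followers
are different tokens. By \eqref{eq:window} and (b), each such follower $f'$ satisfies
\[
  c-q\;\le\;\tau(f')\;\le\;\tau^*(f')\;\le\;\tau^*(\ell).
\]
Moreover, $c\le\tau(\ell)\le\tau^*(\ell)$. Thus $\tau^*(\ell)<c+q$ would contradict (c), and we
conclude that $c+q\le\tau^*(\ell)$.
\end{proof}

For the running time we assume that two things have been prepared. First, every token has a list of
the edges that it leads, together with its length. Second, there are tables on $\{0,\dots,N\}$ for the
functions $\nxt_p$ and for the positions of the lowest and highest non-zero binary digits. The tables
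take time and space $\Oh(hN)$. With them, $\nxt_p$, $\low$ and $\mathsf{cut}$ are evaluated in constant
time, the last by a bitwise exclusive or.

\begin{theorem}
\label{thm:time}
Given these lists and tables, Algorithm~\ref{alg:lazy} runs in time $\Oh(nN\log(2e/n))$ and additional
space $\Oh(e+n\log N)$. This remains true if $n$ and $e\ge n$ are only upper bounds on the numbers of
nodes and edges.
\end{theorem}

\begin{proof}
There are at most $2nN$ increments of timestamps. To count the inspections, fix a token $\ell$ that
leads $\Delta\ge1$ retained edges. By Lemma~\ref{lem:check}, $\cnt[\ell,c]\le2\Delta$ for all $c$. We
also have $\cnt[\ell,c]\le6\cdot\low(c)$: once this value is reached, $\ell$ jumps to $c+\low(c)$, and
\eqref{eq:window} excludes any further inspection with leader $\ell$ and checkpoint $c$. For each power
of two $q$, at most $N/q$ checkpoints have $\low(c)=q$. Summing over the powers of two, the number of
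inspections with leader $\ell$ is at most
\[
  \sum_{q\le\Delta}\frac Nq\cdot6q+\sum_{q>\Delta}\frac Nq\cdot2\Delta
  \;\le\;6N(1+\log\Delta)+4N\;\le\;16N\log(1+\Delta).
\]
There are at most $2n$ tokens, and their values of $\Delta$ sum to at most $e$. By concavity of the
logarithm, there are at most $32nN\log(1+e/(2n))\le32nN\log(2e/n)$ inspections in total.

It remains to do the bookkeeping in constant time per increment and inspection. Pending edges are kept
in a queue. Each token has a doubly linked list of its tight edges, and a tight edge has pointers to
its two list entries. A sleeping edge with checkpoint $c$ is kept at its follower, in a list indexed by
$q=\low(c)$. When the follower has just moved to $x$, we have $c-q<x\le c$, so $x=c$ holds iff
$\low(x)=q$. Line~\ref{l:wake} therefore simply empties the list with index $\low(x)$. The cost of
making an edge pending is charged to its next inspection.

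By \eqref{eq:window}, a counter $\cnt[\ell,c]$ with $\low(c)=q$ is used only while
$c=q\lfloor\tau(\ell)/q\rfloor$. As $\tau(\ell)$ never decreases, it suffices to store one checkpoint
and one count for each pair $(\ell,q)$, and to reset the count when the checkpoint changes.

For the tests in lines~\ref{l:testprio} and~\ref{l:testeven} we keep a worklist, which initially holds
all nodes. A node is removed when both tests fail for it. It is inserted again when $\tin v$ moves or
loses a tight edge, since nothing else can make one of the tests succeed. Each insertion is charged to
the increment, or to the edge that became pending.

Finally, the initialisation handles at most $2nk$ retained edges and $\Oh(n\log N)$ lists and counters.
By \eqref{eq:N} this takes time $\Oh(nN)$.
\end{proof}

\section{Computing Winning Regions and Strategies}
\label{sec:solve}

\subsection{Removing Dominions of Doubling Size}

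The region $\WE$ is a closed dominion. A single call of Algorithm~\ref{alg:lazy} with $k\ge n$
therefore returns $\WE$ and a positional winning strategy for it. Since the cost of a call is roughly
proportional to $k$, the doubling scheme of \cite{CH14} allows us to handle one more priority within
the same time bound.

Let the priorities of $\G$ lie in $\{0,\dots,2h+1\}$, and call the nodes of priority $2h+1$ \emph{top
nodes}. The game $\G^-$ is obtained by giving every top node the priority $1$ and replacing its
outgoing edges by a self-loop. Its priorities are at most $2h$, and it has no more edges than $\G$.

\begin{lemma}
\label{lem:top}
Every dominion $D$ of $\G^-$ is a dominion of $\G$ with the same strategy, and its closure in $\G^-$ is
contained in its attractor in $\G$. If $\WE(\G)\ne\emptyset$ then $\G^-$ has a non-empty closed
dominion.
\end{lemma}

\begin{proof}
No dominion of $\G^-$ contains a top node, and all other nodes have the same priorities and outgoing
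edges in both games. Applying this to $D$ and to its closure gives the first claim. For the second,
take a strategy graph for the dominion $\WE(\G)$ and a strongly connected component $C$ that none of
its edges leaves. Every node of $C$ lies on a cycle inside $C$, so it is not a top node. Hence $C$ is a
dominion of $\G^-$, and its closure is as required.
\end{proof}

\begin{algorithm}[t]
\begin{algorithmic}[1]
\Procedure{Solve}{$\G$}
  \State $n\gets|V|$; $W\gets\emptyset$; $\sigma\gets\emptyset$; $k\gets1$
  \While{$\G$ is not empty and $k<2n$}
    \State $(D,\sigma_D)\gets\textsc{LazyIter}(\G^-,k)$
    \If{$D=\emptyset$}
      \State $k\gets2k$
    \Else
      \State $A\gets$ the attractor of $D$ in $\G$, with attractor strategy $\sigma_A$ on $A\setminus D$
      \State $W\gets W\cup A$; $\sigma\gets\sigma\cup\sigma_D\cup\sigma_A$; $\G\gets\G\setminus A$; $k\gets1$
    \EndIf
  \EndWhile
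  \State \textbf{return} $(W,\sigma)$
\EndProcedure
\end{algorithmic}
\caption{Computing the winning region and a positional winning strategy of \even.}
\label{alg:solve}
\end{algorithm}

From now on we write
\[
  B(n,h)=\binom{\lceil\log n\rceil+h}{h-1}.
\]

\begin{theorem}
\label{thm:solve}
Let the priorities of $\G$ lie in $\{0,\dots,2h+1\}$, where $1\le h\le n$. Algorithm~\ref{alg:solve}
returns $\WE$ and a positional strategy that wins from all of it. It takes time
$\Oh(n^2B(n,h)\log(2e/n))$ and space $\Oh(e+n\log n+hnB(n,h))$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:correct} and Lemma~\ref{lem:top}, every set $D$ is a dominion of the current game.
The loop ends when this game is empty or when the call with $k=2^{\lceil\log n\rceil}\ge n$ has returned
the empty set. In the latter case the same two results show that \even wins nowhere in the remaining
game. Correctness follows by applying Proposition~\ref{prop:attr} to the deleted attractors in reverse
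order.

By \eqref{eq:N} and Theorem~\ref{thm:time}, a call with parameter $k$ takes time
$\Oh(k\cdot nB(n,h)\log(2e/n))$. We claim that the parameters of all calls sum to at most $8n$. Split
the run into phases, each of which starts with $k=1$. Suppose that a phase ends with parameter $k$ and
deletes $A$. Then $|A|>k/2$. This is clear for $k=1$. For $k>1$, the preceding call returned the empty
set, so every non-empty closed dominion of $\G^-$ has more than $k/2$ nodes. The closure of $D$ is such
a dominion, and it lies in $A$ by Lemma~\ref{lem:top}. The parameters of the phase thus sum to less
than $2k<4|A|$. The deleted sets are disjoint, so these phases contribute at most $4n$. A final phase
that deletes nothing contributes less than $4n$.

The tables are built once for each value of $k$, in total time and space $\Oh(hnB(n,h))$. The game
$\G^-$ and its edge lists are also built once, since deleting nodes from $\G$ only deletes the same
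nodes from $\G^-$. With doubly linked lists, and a count of the remaining successors of every node,
computing and deleting an attractor takes time proportional to the number of edges incident with it.
This is $\Oh(e)$ in total. The space bound follows from Theorem~\ref{thm:time} and
$\log N=\Oh(h+\log n)$.
\end{proof}

\subsection{Strategies for Both Players}

The complement of $\WE$ is $\WO$. To obtain a strategy for \odd as well, we exchange the roles of the
players.

\begin{theorem}
\label{thm:main}
Given a parity game with $n$ nodes, $e$ edges and index $d\ge3$, one can deterministically compute both
winning regions in time
\[
  \Oh\bigl(n^2\cdot B(n,\lceil d/2\rceil-1)\cdot\log(2e/n)\bigr),
\]
and positional winning strategies for both players in time
\[
  \Oh\bigl(n^2\cdot B(n,\lfloor d/2\rfloor)\cdot\log(2e/n)\bigr).
\]
The hidden constants do not depend on $d$.
\end{theorem}

\begin{proof}
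Sort the priorities, merge neighbouring ones of equal parity and close the gaps. This does not change
the winner of any play, and afterwards the priorities lie in $\{0,\dots,d-1\}$ or in $\{1,\dots,d\}$.
Form the dual game by swapping the owners of all nodes and adding $1$ to all priorities in the first
case, or subtracting $1$ in the second. A strategy wins for \even in the dual game iff it wins for \odd
in the original one.

One of the two games has priorities at most $d-1\le2(\lceil d/2\rceil-1)+1$. Applying
Theorem~\ref{thm:solve} to it yields one player's region and strategy, and the other region by
Proposition~\ref{prop:det}. The other game has priorities at most $d\le2\lfloor d/2\rfloor+1$, and it
yields the remaining strategy. As $B(n,h)$ is non-decreasing in $h$, the second bound covers both runs.
\end{proof}

\begin{corollary}
\label{cor:regimes}
For every fixed $d\ge3$, the winning regions can be computed in time
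$\Oh(n^2\log^{\lceil d/2\rceil-1}n)$, and positional winning strategies for both players in time
$\Oh(n^2\log^{\lfloor d/2\rfloor}n)$. Regions and strategies can be computed in time $n^{2+o(1)}$ if
$d=o(\log n)$, and in time $\Oh(n^{3.38})$ if $d\le\log n$.
\end{corollary}

\begin{proof}
We have $\log(2e/n)\le1+\log n$, and $B(n,h)=\Oh(\log^{h-1}n)$ for fixed $h$. This gives the first
claim. For $0<x<1$, the binomial theorem gives $\binom{a+b}{b}\le(1-x)^{-a}x^{-b}$. We use this with
$a=\lceil\log n\rceil+1$ and $b=h-1$. If $h=o(\log n)$, then a small constant $x$ shows that
$B(n,h)=\Oh(n^\varepsilon)$ for any given $\varepsilon>0$. If $h\le\frac12\log n$, then $x=1/3$ gives
$B(n,h)=\Oh(n^{\log(3\sqrt3/2)})$, and $\log(3\sqrt3/2)<1.378$. Games of index below $3$ are covered by
Theorem~\ref{thm:solve} with $h=1$.
\end{proof}

\section{Practical Considerations}
\label{sec:practical}

\subsection{Model Checking and Synthesis}

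The algorithm uses only arrays, linked lists and counters, and for fixed $d$ its space requirement is
$\Oh(e)$ plus $n$ times a polylogarithmic factor. We have not evaluated it experimentally. It needs
explicit access to the edges, so it does not apply directly to symbolically represented systems.

For a fixed formula of the modal $\mu$-calculus and a transition system with $s$ states and $m$
transitions, the model checking game \cite{EJ91,Sti95} has $\Oh(s)$ nodes, $\Oh(s+m)$ edges and bounded
index. By Corollary~\ref{cor:regimes}, the formula can be evaluated in time $\Oh(m+s^2\log^cs)$, where
$c$ depends on the formula only. The strategies that explain the result are found within the same
bound. Likewise, a game with $s$ positions, $m$ moves and a fixed $\omega$-regular objective can be
solved in time $\Oh(m+s^2\log^cs)$, by taking its product with a deterministic parity automaton for the
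objective.

\subsection{Comparison and Lower Bounds}

\begin{table}[t]
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l||ll|l}
index & \multicolumn{2}{l|}{best earlier bound known to us} & lazy iteration \\ \hline\hline
$d=2$ & $\Oh(n^2)$ & \cite{CH14} & no improvement \\
$d=3$ & $\Oh(n^{2.5})$ & \cite{CHL17} & $\Oh(n^2\log n)$ \\
$d=4$ & $\Oh(n^3)$ & \cite{CHL17} & $\Oh(n^2\log n)$ \\
fixed $d\ge5$ & $n^3\log^{\Oh(d)}n$ & \cite{JL17} & $\Oh(n^2\log^{\lceil d/2\rceil-1}n)$ \\
$d=o(\log n)$ & $n^{3+o(1)}$ & \cite{JL17} & $n^{2+o(1)}$ \\
$d\le\log n$ & $\Oh(n^{4.38})$ & \cite{JL17} & $\Oh(n^{3.38})$ \\
unrestricted & $\Oh(n^{40}(d+1))$ & \cite{Com26} & no improvement
\end{tabular}
\end{center}
\caption{Worst-case time for computing the winning regions of games with $e=\Theta(n^2)$ edges. The
bound of \cite{BFL14} for these games is $\Oh(n^{d+2})$.}
\label{tab:compare}
\end{table}

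Table~\ref{tab:compare} compares the bounds for dense games. In its middle rows the gain is a
polynomial factor, and for $d=o(\log n)$ no further such factor can be saved.

\begin{proposition}
Every deterministic algorithm that computes winning regions from adjacency lists needs $\Omega(n^2)$
steps on some game with $n$ nodes and two priorities.
\end{proposition}

\begin{proof}
Let all nodes belong to \odd. Take $n-1$ nodes of priority $0$ with all $(n-1)^2$ edges among them, and
one node $u$ of priority $1$ with a self-loop. Then \even wins everywhere except at $u$. If any one of
the $(n-1)^2$ edges is redirected to $u$, then \odd wins from its source. Hence the algorithm must read
all of these edges.
\end{proof}

Two questions remain. The first concerns sparse games, where the argument above gives only $\Omega(e)$.
We do not know whether time $\Oh(n^{2-\varepsilon})$ is possible for bounded degree, even with two
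priorities. The second concerns the factor $B(n,h)$. Universal trees cannot be made substantially
smaller \cite{CDFJLP19}, so extending the nearly quadratic bound to many priorities calls for a
different source of timestamps. It would be interesting to see whether the ideas behind the
polynomial-time algorithms can provide one.

\end{document}
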